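# Exact Self-Organization for Arbitrary Objectives in P2P-Like Applications with Gaussian-Perturbed Data

Claude

*Autonomous unpublished manuscript*

In many P2P-like applications, each of $N$ nodes selects a local status, and the system is judged by a function of a few system-wide averages. This article asks how many rounds of averaging are needed to reach an exactly optimal status configuration. The numbers of statuses and variables are fixed, and each node's variables depend only on its own status. An adversary chooses the objective and bounded local data. The data then receive independent Gaussian noise of standard deviation $\sigma\le1$ and are stored with $b\ge5\log_2N$ fractional bits. When $\sigma$ is at least a constant times $1/\sqrt{\log N}$, a boundary-refinement self-organization mechanism (BRSM) finds an exact optimum with probability at least $1-2^{-b}$ using $b^{O(1)}$ global sums. The objective may be any function. For $b=O(\log N)$, this gives polylogarithmically many gossip rounds on an expander, with local computation not counted. The noise level is optimal up to a constant factor: with one variable, two statuses and $1/N\le\sigma\le1/(50\sqrt{\ln N})$, some objective requires $\Omega(N/b)$ global sums.

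Categories and Subject Descriptors: C.2.4 [**Computer-Communication Networks**]: Distributed Systems; G.1.6 [**Numerical Analysis**]: Optimization

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Self-organization, gossip, smoothed analysis, isolation lemma

## 1. INTRODUCTION

A node in a Peer-to-Peer (P2P) application often has to decide whether to store, relay, compute, or stay idle. The quality of these decisions is measured globally, through quantities such as average throughput and cost. No node sees the whole system, but gossip lets every node learn an average quickly [Kempe et al. 2003].

Chen et al. [2010] turned this observation into a general problem. They expressed the design goal as an optimization index $OI=F(\bar v)$, where $\bar v$ collects system-wide averages and $F$ is any bounded continuous function. They sought an optimal status configuration in polylogarithmically many rounds, and proposed a cross-entropy mechanism, CESM, for the purpose. Their formulation includes knapsack, subset sum and number partitioning.

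The guarantee stated for CESM cannot hold as written. It promises $O(\log N)$ samples for a class that contains every problem with a unique optimum. Suppose that $OI$ is 1 at a uniformly random binary configuration and 0 elsewhere. A mechanism guided only by sampled scores then finds the optimum in $t$ samples with probability at most $(t+1)2^{-N}$. Allowing nodes to average other quantities is not sufficient either, as Section 4.2 shows.

This article proves that the goal is attainable for every $F$ when the local data carry enough independent noise. Its contributions are as follows.

—A *boundary-refinement self-organization mechanism* (BRSM) is presented. For fixed numbers of statuses and variables, logarithmic precision, and Gaussian noise of order at least $1/\sqrt{\log N}$, it finds an exact optimum with high probability using polylogarithmically many global sums (Theorem 1). The objective need not be convex, monotone or continuous.

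—An isolation lemma is proved for arbitrary rankings of the possible totals (Lemma 4). It shows that, at each scale, only a few parts of the boundary of their convex hull compete for the optimum. This is the main new ingredient.

—Lowering the noise by a constant factor is shown to raise the number of sums from polylogarithmic to nearly linear (Theorem 2).

The results concern communication. The polylogarithmic exponent is large, and no claim of practical speed is made. The objective must be fixed before the noise is drawn. Variables that depend on the statuses of neighbors, as in the monitoring example of Chen et al., are not covered.

Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 presents the mechanism and the theorems. Section 5 concludes, and the appendixes contain the proofs.

## 2. RELATED WORK

Optimizing a function of a sum of local decisions is now called *aggregative optimization* [Li et al. 2022]. For discrete decisions, the standard approach solves a convex relaxation and rounds the result [Aubin and Ekeland 1976; Udell and Boyd 2016; Wang 2017; Bonnans et al. 2023]. This requires convexity or regularity of the coupling and leaves an error, typically of order $1/N$ on the scale of averages. Dadush et al. [2023] optimize general functions of a few linear forms exactly, by a centralized pseudopolynomial algorithm that reads all the data.

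Random knapsack problems can be solved exactly by examining a small core of nearly indifferent items [Goldberg and Marchetti-Spaccamela 1984; Dyer and Frieze 1989]. Borst et al. [2023] extend the underlying $O(\log^2N/N)$ integrality gap to broad classes of random programs with a fixed number of constraints. These are the closest structural results, and the last step of BRSM uses such cores. In those works, the dual of one linear program identifies the core. An arbitrary objective has no such dual, so locating the relevant cores is the main difficulty here.

The input model is the smoothed analysis of Spielman and Teng [2004]. Vempala et al. [2020] use it to reduce the communication needed for continuous linear programming. Beier and Vöcking [2006] characterize the smoothed running time of binary problems with linear objectives and constraints, using separation lemmas related to that of Mulmuley et al. [1987]. Lemma 4 applies to an arbitrary ranking and works at every geometric scale. No earlier polylogarithmic communication bound for exact optimization of arbitrary aggregate objectives appears to be known.

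Three further ideas are borrowed. Refining only near-optimal cells of a rough random function follows optimistic optimization, in particular Grill et al. [2018]. Approaching a prescribed total through a maximum-entropy product distribution follows Barvinok and Hartigan [2010]. The growth argument for subset sums in Lemma 5 is a lattice version of that of Lueker [1998].

## 3. P2P ENVIRONMENT AND AN EXACT SELF-ORGANIZATION PROBLEM

There are $N$ cooperative nodes with distinct $O(\log N)$-bit identifiers. Each has statuses $1,\dots,m$ and possibly an *idle* status $0$, with at least two statuses in all. In status $s$, node $i$ contributes a vector $v_i(s)\in\mathbf R^d$, which only that node knows. The idle status contributes zero. Both $d$ and $m$ are constants.

For a status configuration $C$, define

$$V(C)=\sum_{i=1}^Nv_i(C[i]),\qquad OI(C)=F\big(V(C)/N\big).\tag{1}$$

The function $F:\mathbf R^d\to\mathbf R$ is arbitrary. Constraints, including equalities, can be expressed by giving infeasible totals low values. For example, the 0-1 knapsack objective has $d=2$, $m=1$ and an idle status.

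An adversary first chooses $F$ and nominal vectors $\bar x_i(s)$ of Euclidean norm at most 1. For $s\ge1$, let

$$x_i(s)=\bar x_i(s)+\sigma g_i(s),$$

where the $g_i(s)$ are independent standard Gaussian vectors. The stored vector $v_i(s)$ is the point of $\Lambda=2^{-b}\mathbf Z^d$ nearest to $x_i(s)$, where $b\ge5\log_2N$ is an integer. Nodes know $N$, $b$, $\sigma$ and $F$. They need not know any nominal vector. Each node must output its status in a common configuration that maximizes (1) exactly.

Communication consists of *global sums*. In one such operation, each node supplies an $O(b)$-bit integer and all nodes learn the total. The integer may depend on the node's data, its random bits and earlier totals. Local computation is not charged.

Binary search on identifiers lets the nodes select the first $j$ nodes with a given local property, using $O(\log N)$ sums. They can also *reveal* the data of these nodes to everyone, using $O(j\log N)$ sums.

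## 4. A BOUNDARY-REFINEMENT SELF-ORGANIZATION MECHANISM

Rank the points $y\in\Lambda$ by $F(y/N)$, breaking ties lexicographically. A point *beats* those ranked below it. The task is to realize the best attainable total.

Let $Z$ be the convex hull of the attainable totals. Its support function is a sum of local terms:

$$h(\lambda)=\sum_ih_i(\lambda),\qquad h_i(\lambda)=\max_s\langle\lambda,v_i(s)\rangle.$$

Define the *slack* of a point and the *regret* of a status by

$$\mathrm{sl}(y,\lambda)=h(\lambda)-\langle\lambda,y\rangle,\qquad r_i(\lambda,s)=h_i(\lambda)-\langle\lambda,v_i(s)\rangle.$$

A *direction* is a unit vector. A point belongs to $Z$ exactly when its slack is nonnegative in every direction. Moreover,

$$\mathrm{sl}(V(C),\lambda)=\sum_ir_i(\lambda,C[i]).\tag{2}$$

A node is *$w$-tied* at $\lambda$ if at least two of its statuses have regret at most $w$. By (2), a total very close to the boundary of $Z$ leaves a choice only to nearly tied nodes. Every lattice point deeper inside $Z$ will turn out to be attainable. BRSM therefore learns the boundary accurately only where a highly ranked point lies near it.

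**Cells.** Let $L$ be the power of two in $[b^{K_0},2b^{K_0})$, where $K_0=K_0(d,m)$ is a large constant. Divide the facets of $[-1,1]^d$ into closed dyadic cubes of side $\delta$ and project them radially onto the unit sphere. The images are the *cells of side $\delta$*. Cells of side $L^{-4}$ are *patches*.

For a patch $\Pi$, let $\hat\nu_\Pi$ be $L$ times the number of $(1/L)$-tied nodes at its center. At *level* $\ell$, the patch is divided into cells $Q$ whose side is the largest power of two not exceeding $\min(L^{-4},\ell/\hat\nu_\Pi)$. Their *tolerance* is

$$a(Q)=L\,\ell^{3/2}/\hat\nu_\Pi.\tag{3}$$

**Sketches.** Let $Q$ have center $\lambda$ and side $\delta$. Every direction in $Q$ has the form $\mu=(\lambda+t)/|\lambda+t|$, where $t$ lies in a cube of half-side $2\sqrt d\,\delta$ in $\lambda^\perp$. The nodes evaluate $h(\lambda+t)$ on the tensor Chebyshev grid of this cube, with $b+1$ points per axis. Each node rounds its term to $b$ fractional bits. The interpolating polynomial, divided by $|\lambda+t|$, is the *sketch* $\hat h_Q(\mu)$. Put

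$$\widehat{\mathrm{sl}}(y,Q)=\min_{\mu\in Q}\big(\hat h_Q(\mu)-\langle\mu,y\rangle\big).$$

Figure 1 gives the mechanism. All nodes see the same sums and therefore keep identical copies of its state.

> **Initialization:** Compute every $\hat\nu_\Pi$ and make all patches active. Set $\mathcal Y=\{y\in\Lambda:|y|\le Nb^2\}$. There is no incumbent.
>
> **Repeat for $\ell=2^{\lceil\log_2N\rceil},\dots,L^8$, halving each time:**
>
> (1) Sketch every active cell.
>
> (2) Delete $y$ from $\mathcal Y$ if $\widehat{\mathrm{sl}}(y,Q)<-a(Q)$ for some active $Q$.
>
> (3) Call $y\in\mathcal Y$ *safe* if $\widehat{\mathrm{sl}}(y,Q)>3a(Q)$ for every active $Q$. The best safe point seen so far is the *incumbent*. If it exists, delete all points that do not beat it.
>
> (4) *Retain* an active $Q$ if $\widehat{\mathrm{sl}}(y,Q)\le3a(Q)$ for some remaining $y$. The active cells of the next level are those inside retained cells.
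>
> **Finish:** For each cell $Q$ retained at the last level, reveal the nodes that are $5a(Q)$-tied at its center. Give every other node its zero-regret status at that center, sum their vectors, and enumerate all choices of the revealed nodes. Adopt the best configuration found if it beats the incumbent or there is no incumbent. Otherwise realize the incumbent by Figure 2.

Fig. 1. A boundary-refinement self-organization mechanism (BRSM).

To realize a target $y$, nodes use the Boltzmann probabilities $\theta_i(s)\propto\exp\langle\beta,v_i(s)\rangle$ with a common $\beta\in\mathbf R^d$. Let $M(\beta)$ be the expected total under these probabilities. Figure 2 outlines the procedure, and the proof of Lemma 5 specifies it fully.

> (1) Find $\beta$ with $|M(\beta)-y|\le N^{-2}$ by convex minimization.
>
> (2) Let each node sample its status from $\theta_i$.
>
> (3) Set aside a small reserve of nearly tied nodes. Reduce the error geometrically by switching pairs of other nearly tied nodes.
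>
> (4) Reveal the reserve and choose its statuses to cancel the error exactly.

Fig. 2. A protocol for realizing a prescribed total.

### 4.1 Effectiveness of BRSM

The main result is proved in Appendix II.

THEOREM 1. *For every $d$ and $m$ there is a constant $K$ with the following property. In the model of Section 3, suppose that*

$$b\ge5\log_2N,\qquad\sqrt{5m/\ln N}\le\sigma\le1.$$

*For every $F$ and all nominal vectors fixed before the noise, BRSM uses at most $b^K$ global sums and finds an exactly optimal configuration with probability at least $1-2^{-b}$.*

The probability is over the noise and the nodes' random bits. The mechanism evaluates $F$ at $2^{O(b)}$ points, which is polynomially many when $b=O(\log N)$.

Suppose that gossip uses a symmetric stochastic matrix whose nontrivial eigenvalues have absolute value at most $1-\gamma$, for a known $\gamma$. After $O(b/\gamma)$ averaging rounds with $O(b+\log(1/\gamma))$-bit arithmetic, every node knows the average of the supplied integers within $1/(4N)$. It therefore knows their sum exactly, which gives the following consequence.

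COROLLARY 1. *Under the assumptions of Theorem 1, an exact optimum is found with probability at least $1-2^{-b}$ in $O(b^{K+1}/\gamma)$ gossip rounds. On a bounded-degree expander with $b=O(\log N)$, this is $(\log N)^{O(1)}$ rounds of $O(\log N)$-bit messages.*

### 4.2 A Lower Bound for Weak Perturbations

Theorem 1 requires more noise than is usual in smoothed analysis. The next theorem, proved in Appendix III, shows that this is necessary.

THEOREM 2. *Let $d=m=1$, with an idle status. Let $N$ be even and sufficiently large, $b\ge5\log_2N$, and $1/N\le\sigma\le1/(50\sqrt{\ln N})$. There are an objective and nominal values for which every protocol that communicates by global sums and succeeds with probability at least $1-c$ needs $\Omega(N/b)$ sums. Here $c>0$ is an absolute constant.*

## 5. CONCLUSION

For Gaussian-perturbed local data of logarithmic precision, polylogarithmically many averages suffice to optimize any fixed function of a constant number of averages exactly. The required noise has order $1/\sqrt{\log N}$, and a constant factor less can force nearly linear communication. The exact threshold constant, the best exponent $K$, and extensions to non-Gaussian noise or interacting neighbors remain open.

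## APPENDIXES

## APPENDIX I

Table I. Notation Index

| Notation | Description |
|---|---|
| $N,m,d$ | Numbers of nodes, non-idle statuses and variables |
| $b,\Lambda,\sigma$ | Precision, storage lattice and noise level |
| $V(C),Z,h$ | Total, convex hull of totals and its support function |
| $\mathrm{sl},r_i$ | Slack and regret |
| $\Pi,Q,a(Q)$ | Patch, cell and tolerance |
| $L,R,\rho$ | Approximately $b^{K_0}$; $b^2$; $b^{-4}$ |
| $\nu(\lambda),\hat\nu_\Pi$ | Intensity of ties and its estimate |

## APPENDIX II

This appendix proves Theorem 1.

### Conventions

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $m$. Write $X\lesssim Y$ if $X\le b^cY$, where $c$ depends on $d,m$ but not on $K_0$. Write $X\asymp Y$ if this holds in both directions. The constant $K_0$ is chosen last, so that each of the finitely many hidden factors is at most $L^{1/100}$.

Assume $d\ge2$, since nodes can generate a dummy variable that $F$ ignores. If $N<L^{100d}$, the mechanism simply reveals all nodes. This fails only if some value overflows $O(b)$ bits, which has probability below $2^{-b}$. Hence assume $N\ge L^{100d}$. This also makes $b$ as large as needed. The mechanism stops if a step is impossible or its budget of $b^K$ sums is exhausted.

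A probability is *negligible* if it is at most $2^{O(b^2)}e^{-b^3}$. Bernstein's inequality gives the following fact.

**(B)** If $X_i$ are independent, $|X_i|\le A$ and $\sum_i\Pr(X_i\ne0)\le n$, then $|\sum_i(X_i-\mathbf EX_i)|\lesssim A\sqrt{n+1}$, except with negligible probability.

In particular, a count with mean $n$ is $\lesssim n+1$, and it is at least $n/2$ if $n\ge\sqrt L$. All nets below have mesh $2^{-b}\le N^{-5}$ and $2^{O(b)}$ points, so (B) holds simultaneously on them.

### Ties and Curvature

Put $R=b^2$ and $\rho=b^{-4}$. Let $\varphi_i$ be the density of $x_i=(x_i(1),\dots,x_i(m))\in\mathbf R^{dm}$, and let $I=\sum_i\varphi_i$. On the ball of radius $3R$, we have $|\nabla\ln\varphi_i|\le b^3$. Thus, in that ball,

$$\frac{\varphi_i(\xi)}{\varphi_i(\xi')}=1+O(1/b)\quad\text{if }|\xi-\xi'|=O(\rho).\tag{4}$$

It follows that $\Pr(v_i=\xi)=(1+O(1/b))2^{-bdm}\varphi_i(\xi)$ for lattice vectors $\xi$ of norm at most $2R$.

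Let $\nu(\lambda)$ be the maximum of $I(\xi)$ over data vectors with $|\xi|\le R$ that are $0$-tied at $\lambda$. The zero vector is tied, and $e^{-m/(2\sigma^2)}\ge N^{-0.1}$. A rotation taking $\lambda$ to $\mu$ preserves ties and can be chosen to move each such $\xi$ by at most $R|\lambda-\mu|$. Therefore

$$N^{0.9}\lesssim\nu(\lambda)\lesssim N,\qquad\nu(\mu)\le2\nu(\lambda)\ \text{ if }|\lambda-\mu|\le b^{-6}.\tag{5}$$

For each direction $\lambda$, fix an orthonormal basis beginning with $\lambda$. A *site* at $\lambda$ consists of distinct statuses $s\ne0$ and $s'$, together with a data vector $\xi^\circ$. This vector has norm at most $R+1$, its coordinates in that basis are multiples of $\rho$, and

$$\langle\lambda,\xi^\circ(s)\rangle=\langle\lambda,\xi^\circ(s')\rangle\ge\langle\lambda,\xi^\circ(u)\rangle+10\rho\quad(u\ne s,s').$$

Here $\xi^\circ(0)=0$. There are $b^{O(1)}$ sites at $\lambda$.

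Node $i$ *sits* at the site if $|v_i(u)-\xi^\circ(u)|\le\rho$ for all $u\ne s$ and its *offset*

$$z_i=\big(v_i(s)-v_i(s')\big)-\big(\xi^\circ(s)-\xi^\circ(s')\big)$$

has norm at most $\rho$. For such a node, $\langle\lambda,v_i(s)-v_i(s')\rangle=\langle\lambda,z_i\rangle$. In every direction within $2b^{-7}$ of $\lambda$, statuses $s$ and $s'$ exceed all others by at least $5\rho$. This remains true if $v_i(s)$ is moved by at most $\rho$.

For $w\le1/L$, let $B(\lambda,w)$ be the centered box with half-side $w$ along $\lambda$ and $\rho/(10d)$ along the other basis vectors. Then $4B(\lambda,w)$ lies in the ball of radius $\rho$.

LEMMA 1. *Every direction $\lambda$ has a site, called its busy site, with the following property. For any rectangular box $A$ with sides at least $N^{-2}$, the expected number of nodes sitting there with offset in $A$ is $\lesssim\nu(\lambda)\operatorname{vol}A$. It is $\asymp\nu(\lambda)\operatorname{vol}A$ if $A$ lies in the ball of radius $\rho$.*

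PROOF. Take a maximizer in the definition of $\nu(\lambda)$, with tied best statuses $s\ne0$ and $s'$. Round its coordinates to multiples of $\rho$. This preserves equalities and weak inequalities along $\lambda$. If $s'\ne0$, add $10\rho\lambda$ to both tied vectors. Otherwise subtract $10\rho\lambda$ from all the other vectors.

The result is a site within $O(\rho)$ of the maximizer. By (4), $I$ is within a factor 2 of $\nu(\lambda)$ on all data vectors sitting there. Replacing $v_i(s)$ by the offset is a unimodular affine change of coordinates. All side lengths greatly exceed $2^{-b}$, so lattice counts are proportional to volumes up to constants. The remaining coordinates range over balls of volume $\asymp1$. □

LEMMA 2. *Except with negligible probability, the following hold.*

*(a) $|x_i|,|v_i|\le R$ for all $i$.*

*(b) For all directions $\lambda$ and all $w\le\rho$, the number of $w$-tied nodes is $\lesssim\nu(\lambda)w+1$.*

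*(c) $\hat\nu_\Pi\asymp\nu(\lambda)$ for every patch $\Pi$ and every $\lambda\in\Pi$.*

*(d) For all directions with $|\lambda-\mu|\ge L/\nu(\lambda)$ and all $y$,*

$$\mathrm{sl}(y,\lambda)+\mathrm{sl}(y,\mu)-\mathrm{sl}(y,\lambda+\mu)\gtrsim\nu(\lambda)|\lambda-\mu|^2.\tag{6}$$

PROOF. Part (a) is a Gaussian tail bound.

For (b), let $w=O(\rho)$. A $w$-tied vector in the ball of radius $R$ is within $2w$ of a $0$-tied vector in that ball: move a non-idle member of its top two statuses along $\lambda$, and rescale if necessary. Hence $I\le2\nu(\lambda)$ on these vectors. They occupy volume $\lesssim w$, so the expected number of $x_i$ among them is $\lesssim\nu(\lambda)w$. Apply (B) on a net of directions and for dyadic $w\ge1/N$. Rounding the data or the direction changes regrets by less than $1/N$.

Part (c) follows from (b), from (5), and from Lemma 1 and (B) applied to $B(\lambda,1/L)$ at the patch center.

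For (d), the left side of (6) equals

$$\sum_i\min_u\big(r_i(\lambda,u)+r_i(\mu,u)\big),$$

a sum of nonnegative terms. Put $\alpha=|\lambda-\mu|$ and write $\mu=\kappa\lambda+\kappa'\omega$, where $\omega\perp\lambda$ is a unit vector and $\kappa'\ge0$. Name the two statuses of the busy site $u_1,u_2$ so that $\langle\omega,\xi^\circ(u_2)-\xi^\circ(u_1)\rangle\ge0$. By Lemma 1, an expected $\gtrsim\nu(\lambda)\alpha$ nodes sit there and satisfy

$$\langle\lambda,v_i(u_1)-v_i(u_2)\rangle\in[\rho\alpha/16,\rho\alpha/8],\qquad\langle\omega,v_i(u_2)-v_i(u_1)\rangle\ge\rho/2.$$

For such a node, every status except $u_1$ has regret at least $\rho\alpha/16$ at $\lambda$. If $\kappa\ge0$, then $\kappa'\ge\alpha/\sqrt2$, and

$$r_i(\mu,u_1)\ge\kappa'\rho/2-\rho\alpha/8\ge\rho\alpha/16.$$

If $\kappa<0$, then $r_i(\mu,u_1)\ge(\kappa'+|\kappa|)\rho\alpha/16\ge\rho\alpha/16$. Each of these nodes therefore contributes $\gtrsim\alpha$.

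Apply (B) to all net pairs with $\alpha\ge L/(4\nu(\lambda))$. Passing to arbitrary pairs costs $O(NR2^{-b})$, far less than the bound obtained. □

### Accuracy of the Sketches

LEMMA 3. *Except with negligible probability, every cell $Q$ with center $\lambda$ and side $\delta\in[1/\nu(\lambda),L^{-4}]$ satisfies*

$$\max_{\mu\in Q}|\hat h_Q(\mu)-h(\mu)|\lesssim\delta\sqrt{\nu(\lambda)\delta}.$$

PROOF. Tensor Chebyshev interpolation has sup-norm operator norm $O((\log b)^{d-1})$ and reproduces polynomials of degree $b$. It therefore suffices to show that $h(\lambda+t)$ is within the stated error of some such polynomial on the interpolation cube. Rounding contributes only $O(N2^{-b})$. We may thus work with

$$f(t)=\sum_i\max_s\langle\lambda+t,x_i(s)\rangle.$$

*The fluctuation.* Let $s_i$ maximize $\langle\lambda,x_i(s)\rangle$. Subtract the affine function $\langle\lambda+t,x_i(s_i)\rangle$ from the $i$th term. If $|x_i|\le R$, the remainder lies in $[0,2R|t|]$ and vanishes unless $x_i$ is $2R|t|$-tied. The expected number of such nodes is $\lesssim\nu(\lambda)\delta$, as in Lemma 2(b). The event $|x_i|>R$ contributes negligibly to expectations. By (B) and a net, $f-\mathbf Ef$ is uniformly within $\lesssim\delta\sqrt{\nu(\lambda)\delta}$ of an affine function.

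*The mean.* Fix a node. For $s\ge1$, put $\zeta_s=\langle\lambda,g_i(s)\rangle$ and $c_s(t)=\langle t,x_i(s)\rangle/\sigma$. These two families are independent because $t\perp\lambda$. Let $\Psi=\max_s\langle\lambda,x_i(s)\rangle$. Shifting the Gaussian variables $\zeta_s$ shows that the node's term in $\mathbf Ef(t)$ equals

$$\mathbf E\Big[\Psi\exp\sum_{s\ge1}\big(\zeta_sc_s(t)-c_s(t)^2/2\big)\Big].$$

Extend $c_s$ linearly to complex $t$. Cauchy–Schwarz in $\zeta$ bounds the expected absolute value of the integrand by $O(1)\,\mathbf E\exp(\sum_s|c_s(t)|^2/2)$. For $|t|\le\sigma/4$, this is at most $O(1)\,\mathbf Ee^{|x_i|^2/32}=O(1)$.

Thus $\mathbf Ef$ extends holomorphically, with bound $O(N)$, to the complex ball of radius $\sigma/4$. By Cauchy's estimates, its Taylor polynomial of degree $b$ has error $O(N2^{-b})$ for $|t|\le\sigma/8$. This region contains the interpolation cube. □

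### Isolation for an Arbitrary Ranking

Fix a patch $\Pi$. Let $\nu$ be the intensity at its center, and let $\Pi^*$ be the closed spherical cap of radius $b^{-7}$ around that center. Put $T=N^{2/3}$ and define

$$D(t_1,t_2)=\{y\in\Lambda:\ \mathrm{sl}(y,\cdot)>t_1\text{ on }\Pi^*,\ \ \mathrm{sl}(y,\cdot)>t_2\text{ in all other directions}\}.$$

Fix a dyadic $\delta\le L^{-4}$ with $\nu\delta\ge L^7$, and put $\varepsilon=L^2\delta\sqrt{\nu\delta}$. Note that $\varepsilon\le T$. A cell $Q\subseteq\Pi$ of side $\delta$ is a *contender* if some $y\in D(-\varepsilon,-T)$ has slack at most $\varepsilon$ somewhere on $Q$ and beats every point of $D(\varepsilon,T)$.

LEMMA 4. *With probability at least $1-3^{1-b}$, there are $O(bL^{5d})$ contenders.*

The proof pushes the boundary outward at $b$ chosen cells while barely changing the distribution of the instance. If all these cells were contenders, their approximate positions can be read from the modified instance. One instance can encode only a few choices, so many contenders are unlikely.

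PROOF. Set

$$w=L^3\delta,\qquad n=\nu w,\qquad k=\sqrt n/L,\qquad\eta=k/n,\qquad\tau=kw/L.$$

Then $w\le1/L$, $k\ge L^4$ and $\tau=\sqrt L\,\varepsilon$. Call a set $J$ of $b$ cells of side $\delta$ in $\Pi$ *separated* if their centers $\lambda_1,\dots,\lambda_b$ are pairwise more than $10L^2w$ apart. Fix such a set.

*Step 1: Modify the instance.* A node is *$j$-eligible* if it sits at the busy site of $\lambda_j$ with offset in $B(\lambda_j,w)/4$. Let $e_j\in\Lambda$ be nearest to $w\lambda_j$.

Independently, each node selects at most one index, each $j$ with probability $\eta$. If it is eligible for the selected index, it adds $\pm e_j$, with a fair sign, to its vector for the status $s$ of that site. Primes on $h$, $\mathrm{sl}$, $D$ and $\Pr$ refer to the modified instance.

The new probability mass function of node $i$ is the old one multiplied by $1+\eta U_i$, for a function $U_i$ of its data. Under the original distribution, (4) and Lemma 1 give

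$$\mathbf EU_i=0,\qquad|U_i|\le3b,\qquad\sum_i\Pr(U_i\ne0)\lesssim n.$$

Let $X=\prod_i(1+\eta U_i)$ and $q=2b^3$. Since $q\eta|U_i|\le1$ and $\eta^2n=L^{-2}$,

$$\mathbf EX^q\le\prod_i\mathbf Ee^{q\eta U_i}\le\exp\Big(q^2\eta^2\sum_i\mathbf EU_i^2\Big)\le2.$$

Splitting according to whether $X\le2$ gives, for every event $W$,

$${\Pr}'(W)\le2\Pr(W)+2^{2-q}.\tag{7}$$

In particular, Lemma 2 also holds for the modified instance, except with negligible probability.

*Step 2: Estimate the displacement $G=h'-h$.* The expected number of modified nodes is $\lesssim k$, and each changes $h$ by at most $2w$. By (B) and a net, except with negligible probability, all directions satisfy

$$|G(\mu)|\lesssim kw,\qquad|G(\mu)-\mathbf EG(\mu)|\lesssim w\sqrt k\le kw/L^2.\tag{8}$$

The first bound implies $|G|\le T$.

Let $\mu\in\Pi^*$. For a $j$-eligible node, put $\Delta=v_i(s)-v_i(s')$ and $c=\langle\mu,e_j\rangle\in[0.9w,1.1w]$. Only $s$ and $s'$ can be best at $\mu$. Averaged over the sign, the modification therefore increases $h_i(\mu)$ by

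$$\tfrac12\big(c-|\langle\mu,\Delta\rangle|\big)_+.\tag{9}$$

This is always nonnegative. If $|\mu-\lambda_j|\le w/L$, then $|\langle\mu,\Delta\rangle|\le w/3$, so (9) is at least $w/4$.

Suppose instead that $|\mu-\lambda_j|\ge L^2w$. Let $\omega$ be the unit vector along the component of $\mu$ orthogonal to $\lambda_j$. Then (9) vanishes unless $|\langle\omega,\Delta\rangle|\le2/L^2$. This confines the offset to a box of volume $O(w/L^2)$.

Lemma 1 and (8) now give, for $\mu\in\Pi^*$,

$$\begin{aligned}G(\mu)&\gtrsim L\tau&&\text{if }|\mu-\lambda_j|\le w/L\text{ for some }j,\\ G(\mu)&<\tau/2&&\text{if }|\mu-\lambda_j|\ge L^2w\text{ for every }j.\end{aligned}\tag{10}$$

*Step 3: Show that the witnesses move inside.* Exclude the negligible events above, and suppose that all cells of $J$ are contenders. Let $y_j$ witness the $j$th cell, with $\mathrm{sl}(y_j,\mu_j)\le\varepsilon$ at a direction $\mu_j$ of that cell. We claim that $y_j\in D'(\tau,2T)$. There are three cases for a direction $\mu$.

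—If $|\mu-\lambda_j|\le w/L$, then (10) gives $\mathrm{sl}'(y_j,\mu)>G(\mu)-\varepsilon>\tau$.

—For other $\mu\in\Pi^*$, we have $|\mu-\mu_j|\ge w/(2L)$. The direction of $\mu+\mu_j$ lies in $\Pi^*$, so (6) gives $\mathrm{sl}(y_j,\mu)+3\varepsilon\gtrsim\nu w^2/L^2=k^2w$. Since $k\ge L^4$, (8) yields $\mathrm{sl}'(y_j,\mu)>\tau$.

—For $\mu\notin\Pi^*$, (5) and (6) give $\mathrm{sl}(y_j,\mu)+3T\gtrsim N^{0.9}$. Hence $\mathrm{sl}'(y_j,\mu)>2T$.

*Step 4: Recover the chosen cells.* Apply the following rule, which does not depend on $J$, to any instance. For each $y$ in the finite set $D(\tau,2T)$, choose a minimizer $\mu(y)$ of its slack on $\Pi^*$ in a fixed way. Scan these points from best to worst. Record $\mu(y)$ if it is more than $4L^2w$ from every earlier record, and stop after $b$ records. Let $W_J$ be the event that every $\lambda_j$ is within $2L^2w$ of a record.

We show that the modified instance satisfies $W_J$. Let $y\in D'(\tau,2T)$ rank at least as high as the worst of $y_1,\dots,y_b$. By the definition of a contender, $y\notin D(\varepsilon,T)$. Outside $\Pi^*$, its old slack exceeds $T$, because $|G|\le T$. So $\mathrm{sl}(y,\mu)\le\varepsilon$ for some $\mu\in\Pi^*$.

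At this direction, $G(\mu)>\tau-\varepsilon\ge\tau/2$. By (10), $|\mu-\lambda_j|<L^2w$ for some $j$. By (8), the new slacks of $y$ at $\mu$ and at its new minimizer $\mu(y)$ are both $\lesssim kw$. All its new slacks are positive. If $|\mu-\mu(y)|\ge w$, then (6) would give $\nu w^2\lesssim kw$, or $n\lesssim k$, which is false. Thus $|\mu(y)-\lambda_j|\le2L^2w$. For $y=y_j$, the same argument applies with $\mu=\mu_j$.

Until all witnesses have been scanned, the directions therefore fall into $b$ clusters, one around each $\lambda_j$. Every cluster is visited. Each has diameter at most $4L^2w$, and different clusters are more than $6L^2w$ apart. The rule records exactly one direction from each, which proves $W_J$. By (7),

$$\Pr(\text{all cells of }J\text{ are contenders})\le2\Pr(W_J)+\text{negligible}.\tag{11}$$

*Step 5: Count.* Let $E=O(L^{5d})$ bound the number of cell centers within $10L^2w$ of any direction. If $W_J$ holds, the cells of $J$ correspond bijectively to the records. Hence any instance satisfies $W_J$ for at most $E^b$ sets $J$. There are $2^{O(b^2)}$ possible sets. Summing (11), the expected number of separated sets of contenders is at most $3E^b$.

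If there are at least $4bE$ contenders, choosing cells one at a time gives at least $(3bE)^b/b!\ge(3E)^b$ separated sets. By Markov's inequality, this has probability at most $3^{1-b}$. □

### Realizing an Interior Total

LEMMA 5. *Suppose that all nodes know a point $y\in\Lambda$, possibly depending on the instance, with $\mathrm{sl}(y,\mu)\ge L^3/\nu(\mu)$ in every direction. Except with negligible probability, Figure 2 finds $C$ with $V(C)=y$ using $b^{O(1)}$ sums.*

PROOF. *Step 1: Match the mean.* The convex function

$$\Phi(\beta)=\sum_i\ln\sum_se^{\langle\beta,v_i(s)\rangle}-\langle\beta,y\rangle$$

has gradient $M(\beta)-y$ and Hessian norm at most $N^2$. Also, $\Phi(\beta)\ge\mathrm{sl}(y,\beta)\ge|\beta|/N$ and $\Phi(0)=O(N)$. It therefore has a minimizer of norm $O(N^2)$.

A convex function given by an approximate evaluation oracle can be minimized over a ball in oracle time polynomial in the dimension and in the encoding lengths of the ball and the accuracy [Grötschel et al. 1988, Theorem 4.3.13]. Each evaluation here is a sum of local terms, with long numbers split into words. Thus $b^{O(1)}$ sums give $\Phi(\beta)\le\min\Phi+N^{-7}$. The Hessian bound then yields $|M(\beta)-y|\le N^{-2}$.

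If $\beta\ne0$, put $\mu=\beta/|\beta|$. We claim that $|\beta|<\nu(\mu)/L$. Suppose otherwise. A status with regret above $b^4/|\beta|$ at $\mu$ has probability at most $e^{-b^4}$. Hence (2) and Lemma 2(b) give

$$\mathrm{sl}(M(\beta),\mu)\lesssim\frac{\nu(\mu)/|\beta|+1}{|\beta|}+N^{-2}\lesssim\frac{L^2}{\nu(\mu)}.$$

This contradicts the assumed slack of $y$.

Choose a net direction $\lambda$ within $2^{-b}$ of $\mu$, or any net direction if $\beta=0$. Let $w$ be the largest power of two not exceeding $\min(1/L,1/|\beta|)$. Then $n=\nu(\lambda)w\ge L/4$. There are only $2^{O(b)}$ such pairs $(\lambda,w)$. The properties of the data proved below hold for all of them simultaneously, so their dependence on the instance is harmless.

Use scaled coordinates in which $B=B(\lambda,w)$ is $[-1,1]^d$. Let $\|\cdot\|$ be the $\ell_1$ norm in these coordinates.

*Step 2: Sample.* Each node draws its status from $\theta_i$. If $|\beta|\ge L$, then $w>1/(2|\beta|)$. Statuses with regret above $b^4w$ at $\lambda$ then have negligible probability and contribute negligibly to the mean. Every other status differs from the node's best status by scaled norm $\lesssim1$, and only $\lesssim n$ nodes have two such statuses. By (B), $\|y-V(C)\|\lesssim\sqrt n$.

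If $|\beta|<L$, then $w=1/L$. In this case (B) gives $\|y-V(C)\|\lesssim L\sqrt N$, while $n\ge N^{0.88}$.

The nodes now try Steps 3 and 4 for every site at $\lambda$, each time starting from the sampled configuration. An attempt that runs out of nodes is abandoned, and success can be checked by summing. It suffices to analyze the busy site.

*Step 3: Reduce the error.* The *reserve* consists of the first $2b^4$ nodes sitting at the site with offset in $4B$. These exist by Lemma 1 and (B). Pair them in order. Give the first node of each pair status $s'$ and the second status $s$. This changes the scaled error by $\lesssim1$ if $|\beta|\ge L$, and by $\lesssim L$ otherwise. In both cases, $\|y-V(C)\|\le n^{2/3}$ afterward.

Consider the $2d+1$ cubes of half-side $1/(16d)$ centered at $0$ and at the points $\pm\frac12$ on each scaled axis. Each contains the offsets of $\gtrsim n$ sitting nodes outside the reserve. Since $|\beta|w\le1$, both $\theta_i(s)$ and $\theta_i(s')$ are $\Omega(1)$ for these nodes. Each cube therefore supplies $\gtrsim n$ nodes in each of the two statuses.

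An *exchange* switches a node of a noncentral cube from $s'$ to $s$, and a node of the central cube from $s$ to $s'$. It adds the difference of their offsets to the total. This difference is within $1/8$, in $\|\cdot\|$, of the center of the noncentral cube.

While the error lies outside $B$, take its largest coordinate, of absolute value $t>1$. Perform $\lfloor2t\rfloor$ exchanges with unused nodes in the corresponding signed direction. The norm of the error falls by at least $\frac38\lfloor2t\rfloor$, and hence by at least a fraction $3/(8d)$. After $O(b)$ iterations, the error lies in $P=B\cap\Lambda$. At most $\frac83n^{2/3}$ exchanges are used, so the supply suffices.

*Step 4: Cancel the error.* Switching both nodes of a reserve pair adds the difference of their offsets. We show that the subset sums of these $b^4$ differences cover $P$.

Condition on which nodes sit at the site with offset in $4B$, and on all vectors for statuses other than $s$. By (4), the reserve offsets are independent and within a constant factor of uniform on a coset of $\Lambda$ inside $4B$. The second offset of a pair lies in $2B$ with constant probability. Thus the pair's difference takes each value in $2B\cap\Lambda$ with probability $\Omega(1/|P|)$.

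Start with $S=\{0\}$. For each difference $z$, replace $S$ by $S\cup((S+z)\cap P)$. A point $p\in P\setminus S$ is added with probability $\Omega(|S|/|P|)$, because $p-S\subseteq2B\cap\Lambda$. The expected increase is therefore a constant fraction of $\min(|S|,|P\setminus S|)$.

The increase never exceeds this minimum. So, with conditional probability $\Omega(1)$, it is at least a constant fraction of the minimum. Since $|P|\le2^{O(b)}$, after $O(b)$ such steps we have $S=P$. The probability that $b^4$ trials contain too few such steps is $e^{-\Omega(b^4)}$. Revealing the reserve now lets all nodes choose a subset that cancels the error. □

### Proof of Theorem 1

Assume the conclusions of Lemmas 2 and 3, and that of Lemma 4 for every patch and every admissible side. There are at most $N\le2^{b/5}$ such pairs. Including Lemma 5, the total failure probability is at most $2^{b/5}3^{1-b}$ plus a negligible term. This is less than $2^{-b}$.

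A level-$\ell$ cell has side $\delta\le\ell/\hat\nu_\Pi$. Unless it is a patch, it also has $\delta>\ell/(2\hat\nu_\Pi)$. In either case $\nu\delta\ge L^7$. By Lemma 3 and (3), its sketch has error at most $a(Q)$. At the first level, the cells are exactly the patches, since $\hat\nu_\Pi\le LN$.

*Correctness.* Figure 1 maintains three invariants.

(i) Every $y\in\mathcal Y$ has slack greater than $2a(Q)$ throughout each inactive cell $Q$.

(ii) Every point of $Z\cap\Lambda$ that beats the incumbent belongs to $\mathcal Y$. If there is no incumbent, all of $Z\cap\Lambda$ belongs to $\mathcal Y$.

(iii) The incumbent satisfies the hypothesis of Lemma 5.

Invariant (i) follows from step (4), since tolerances decrease under refinement. Invariant (ii) holds because step (2) deletes only points outside $Z$. By (i), a safe point has slack above $2a(Q)\ge L^3/\nu(\mu)$ at every direction $\mu$ of every cell $Q$. This gives (iii).

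Let $C^*$ realize the best attainable total. If $V(C^*)$ does not beat the final incumbent, then realizing the incumbent by Lemma 5 is optimal.

Otherwise, or if there is no incumbent, $V(C^*)$ remains in $\mathcal Y$ and is not safe. It therefore has slack at most $4a(Q)$ somewhere on a cell $Q$ retained at the last level. By (2), every node's regret there is at most $4a(Q)$. At the center of $Q$, it is at most $4a(Q)+2R\sqrt d\,\delta\le5a(Q)$. Every unrevealed node thus uses its unique zero-regret status in $C^*$, and the final enumeration includes $C^*$.

*Communication.* Let $Q\subseteq\Pi$ be a retained cell that is not a patch, and let $y$ be a point that caused its retention. We show that $Q$ is a contender.

Here $\ell\lesssim\nu\delta$. By (3), (5) and Lemma 2(c), every cell $Q'$ of the same level that meets $\Pi^*$ satisfies $4a(Q')\le\varepsilon$. Every cell satisfies $4a(Q')\le T$, since $a(Q')\lesssim LN^{0.6}$. Step (2) and invariant (i) now give $y\in D(-\varepsilon,-T)$. By step (4), its slack is at most $\varepsilon$ somewhere on $Q$.

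Let $z\in D(\varepsilon,T)$, so that $z\in Z$. By (ii), either $z$ does not beat the previous incumbent, or it belongs to $\mathcal Y$ at the start of this level. In the latter case it is safe, because its slack exceeds $4a(Q')$ on every cell $Q'$. In both cases, $z$ does not beat the new incumbent, whereas $y$ does. Hence $y$ beats $z$, and $Q$ is a contender.

By Lemma 4, each level retains $L^{O(1)}$ cells in all. Each has at most $2^{d-1}$ children, each sketch costs $b^{O(1)}$ sums, and there are $O(\log N)$ levels. At the last level, Lemma 2(b) shows that $\lesssim L^{13}$ nodes are revealed per retained cell. Together with Lemma 5, the total is $L^{O(1)}\le b^K$ sums. □

## APPENDIX III

This appendix proves Theorem 2, using the following result of Babai et al. [1986]. There is a constant $c_0>0$ such that deciding whether two independent uniform $k$-subsets of a $k^2$-element set intersect, with error at most $c_0$, requires $\Omega(k)$ bits of two-party communication.

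PROOF. Put $k=N/2$. Give $k$ nodes, held by Alice, nominal value 1. Give the other $k$, held by Bob, nominal value $0.7$. For $y\in\Lambda$, let $F(y/N)=1$ if

$$y\in[1.6,1.8]\quad\text{and}\quad2^by\equiv0\pmod{k^2},$$

and let $F$ be zero elsewhere.

With probability $1-O(1/N)$, every stored value is within $0.05$ of its nominal value. A total then lies in $[1.6,1.8]$ exactly when one node of each party is non-idle. Call $2^bv_i(1)\bmod k^2$ the *residue* of node $i$. The optimum is 1 exactly when one of Alice's residues is the negative of one of Bob's.

The integer $2^bv_i(1)$ has a unimodal distribution whose largest mass is at most $1/(\sigma2^b)\le N^{-4}$. The probabilities of any two residue classes therefore differ by at most $2N^{-4}$. Consequently, the instance is within total variation distance $O(1/N)$ of the following experiment: draw independent uniform residues, then draw each value from its conditional distribution given its residue. In this experiment, neither party has a repeated residue with probability at least $1/4$.

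Given a disjointness instance, Alice assigns her elements as residues in random order. Bob does the same with the negatives of his elements. They then privately sample the stored values. This is the preceding experiment conditioned on having no repetition within either party, so it increases the probability of any event by a factor of at most 4.

The parties simulate each global sum with $O(b)$ bits. One additional sum evaluates the output configuration. A protocol with $S$ sums and error at most $c$ thus decides disjointness using $O(b(S+1))$ bits, with error at most $4c+O(1/N)$. Taking $c=c_0/8$ gives $S+1=\Omega(N/b)$.

Finally, $S\ge1$. Without communication, nodes choose their statuses independently. Selecting the unique matching pair, when there is one, would then let the parties decide disjointness by exchanging only $O(\log N)$ bits: their numbers of non-idle nodes and the sums of those nodes' residues. The same exchange works when there are several matching pairs, and it contradicts the cited bound for large $N$. Hence $S=\Omega(N/b)$. □
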